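# Online Calendaring with Promises and Utilities: A Tight Logarithmic Capacity Factor for Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract–** A calendar for a wide area network must deliver a promised share of every transfer by its deadline and collect a target utility. Kandula, Menache, Schwartz and Babbula showed that a feasible target can be met offline with capacities enlarged by $1+3\varepsilon$. Their online theorem bounds iterations, but does not compare the schedule with the offline optimum. We prove such a comparison for splittable traffic on $m$ edges with time-invariant capacities. On every instance that is feasible offline, our deterministic online algorithm keeps all promises, exceeds no demand, and collects a $1-\varepsilon$ fraction of the utility, with capacities enlarged by $O(\log(m/\varepsilon))$. This factor does not depend on the horizon, the number of requests, or the utilities, which may vary arbitrarily with path and time. For general utilities and every fixed $\varepsilon\in(0,1)$, a factor of $\Omega(\log m)$ is necessary, even with randomization.

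**Keywords:** calendaring; deadlines; online algorithms; mixed packing covering; resource augmentation

## 1. INTRODUCTION

A network calendar is written before all of its entries are known. Bandwidth reserved today for one transfer may be wanted tomorrow for a more valuable one, and by then the first transfer may have no other way to meet its deadline.

Kandula et al. [13] model calendaring as a mixed packing-covering program with $m$ edges, $k$ requests and horizon $T$. If the program is feasible, their offline solver meets the promises and the utility target within $1+3\varepsilon$ times the capacities and demands [13, Theorems 1 and 2]. Their online system, TEMPUS, restarts this solver from its previous solution, and their Theorem 3 bounds the iterations of those executions that succeed. An execution may fail because of earlier decisions, even if the instance is feasible offline.

We seek an online algorithm that has three properties on every feasible instance:

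1. Each transfer receives its full promise, and no more than its demand.
2. The utility is nearly that of the best offline calendar.
3. The extra capacity does not grow with the length of the calendar.

The third goal is the obstacle. Classical online routing [1, 2] treats each pair of an edge and a time as a resource, and so loses a factor that grows like $\log(mT)$. If reservations are final, a loss of $\log T$ is unavoidable even on one link (§2.2). Cancelling reservations avoids this loss, but endangers the promises that relied on them.

We present HORA, which meets all three goals when flows are splittable and capacities are constant in time. It obtains a $1-\varepsilon$ fraction of the utility with capacity factor $O(\log(m/\varepsilon))$. To our knowledge, this is the first online guarantee for the full calendaring program whose capacity factor is independent of $T$. We also prove that, for general utilities, any fixed fraction of the utility requires a factor $\Omega(\log m)$. The offline factor $1+3\varepsilon$ is therefore unattainable online, and for fixed $\varepsilon$ its online counterpart is $\Theta(\log m)$.

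## 2. CALENDARING MODEL

### 2.1 Requests and constraints

We use the model of [13]. The network has $m\ge2$ edges, and edge $e$ has capacity $c_e>0$ in each of the steps $0,\dots,T$. All intervals are sets of consecutive integers.

Request $i$ has a window $I_i=[b_i,d_i]$, a demand $D_i$, a set $\mathcal P_i$ of admissible paths, and a promised fraction $\alpha_i\in[0,1]$. A unit of its flow sent on path $p$ in step $t$ earns utility $u_{i,p,t}\ge0$. For flows $f_{i,p,t}\ge0$, with $p\in\mathcal P_i$ and $t\in I_i$, write

$$h_{e,t}(\mathbf f)=\sum_i\sum_{p\ni e}f_{i,p,t},\qquad \ell_i(\mathbf f)=\sum_{p,t}f_{i,p,t},\qquad g(\mathbf f)=\sum_{i,p,t}u_{i,p,t}f_{i,p,t}.$$

The offline program is

$$LP(\boldsymbol\alpha,U)=\{\,h_{e,t}(\mathbf f)\le c_e\ \ \forall e,t;\quad \alpha_iD_i\le\ell_i(\mathbf f)\le D_i\ \ \forall i;\quad g(\mathbf f)\ge U\,\}.$$

**Online algorithms.** All data of request $i$ are revealed at an aware time $a_i\le b_i$. In step $\tau$ the algorithm irrevocably fixes the flows $f_{\cdot,\cdot,\tau}$. High-priority traffic is represented by one-step requests with $\alpha_i=1$.

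Let $K$ be the largest number of windows that contain a common step. The *congestion* of a flow is the largest ratio of the flow on an edge to its capacity.

### 2.2 A guideline: reservations must be revocable

Call an algorithm *add-only* if it places the whole promise of a request in the calendar at the aware time and never moves it. The halving argument of Azar, Naor and Rom [4] limits all such algorithms.

**Proposition 1.** *Every deterministic add-only algorithm has congestion $\Omega(\log T)$ on some feasible instance that uses one link.*

*Proof.* Take a unit link and $I_0=[n+1,n+2^n]$. For $j=0,\dots,n$, reveal in step $j$ a request with window $I_j$, demand $|I_j|/2$ and $\alpha_j=1$. For $j<n$, let $I_{j+1}$ be the half of $I_j$ that then holds more planned flow. After request $j$, the average load on $I_j$ is at least $(j+1)/2$. Offline, request $j<n$ fits in $I_j\setminus I_{j+1}$, and request $n$ fits in $I_n$. ∎

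## 3. OVERVIEW OF HORA

**Booking for utility.** Every edge has a price in every step. A new request books the paths and times whose utility most exceeds their price. Each step also has a *level*, which measures on a logarithmic scale how valuable it has become. When the level has risen by two, the older bookings are cancelled. They carry little utility, and removing them bounds the load.

**Backing the promises.** When a cancellation leaves a promise uncovered, the missing flow goes to a second procedure. This procedure ignores utility and favors short windows.

**Smoothing the levels.** The difficult case is a booking that is held for a long time and cancelled shortly before it is due. Such cancellations could accumulate over all $\log T$ time scales. To prevent this, HORA lets valuable steps raise the levels of the steps around them. Our main lemma shows that every interval then contains only $O(1)$ difficult cancellations per step on average, counting the bookings of one step and one level together.

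**Background on maximal functions.** For a finitely supported $v:\mathbb Z\to\mathbb R_{\ge0}$, let $Mv(s)$ be the largest average of $v$ over an interval containing $s$. There is an absolute constant $A\ge1$ such that, for every such $v$,

$$\sum_s (Mv(s))^2\le A\sum_s v(s)^2, \tag{1}$$

$$\frac1{|X|}\sum_{t\in X}\sqrt{Mv(t)}\le A\sqrt{Mv(s)}\qquad\text{for every interval $X$ and every } s\in X. \tag{2}$$

Inequality (1) is the Hardy–Littlewood maximal theorem [10]. Inequality (2) is the Coifman–Rochberg theorem [6] with exponent $1/2$. Both are usually stated on $\mathbb R$. They transfer to $\mathbb Z$ because the uncentered maximal function of the step function $v(\lfloor\cdot\rfloor)$ lies between $Mv(s)$ and $3Mv(s)$ on $(s,s+1)$.

## 4. DESIGN OF HORA

In step $\tau$, HORA first books the requests that begin at $\tau$ (§4.1) and covers any shortfalls (§4.2). It then sends the uncancelled bookings for step $\tau$, together with the flow computed in §4.3.

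### 4.1 Booking

Set $\Lambda=16A/\varepsilon$. Let $V_t$ be the total utility ever booked for step $t$, including cancelled bookings, with $V_t=0$ outside $[0,T]$. Define

$$F(t)=\big((M\sqrt V)(t)\big)^2,\qquad \operatorname{lev}(t)=\lfloor\log_\Lambda F(t)\rfloor .$$

The level is $-\infty$ when $F(t)=0$, and $\Lambda^{-\infty}=0$. Neither $F(t)$ nor $\operatorname{lev}(t)$ ever decreases. By the definition of $M$ and by (1),

$$V_t\le F(t),\qquad \sum_tF(t)\le A\sum_tV_t. \tag{3}$$

The prices $y_{e,t}$ start at $0$. The price of path $p$ in step $t$ is $\pi(p,t)=\sum_{e\in p}y_{e,t}/c_e$. Each request $i$ with $b_i=\tau$ runs the loop of Figure 1.

> **while** less than $D_i$ has been booked for $i$, counting cancelled bookings, **do**
>
> 1. Find $p\in\mathcal P_i$ and $t\in I_i$ that maximize $u_{i,p,t}-\pi(p,t)$. If the maximum is at most $0$, stop.
> 2. Let $\gamma$ be the smaller of the unbooked demand and $\min_{e\in p}c_e$. Add $\gamma u_{i,p,t}$ to $V_t$.
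> 3. For each $s\in[\tau,T]$ whose level has just risen, say from $q$ to $q'$, add $(\Lambda^{q'-1}-\Lambda^{q-1})/m$ to every $y_{e,s}$. Cancel the bookings for $s$ with label at most $q'-2$.
> 4. Book $\gamma$ units on $(p,t)$ with label $\operatorname{lev}(t)$. Multiply $y_{e,t}$ by $1+\gamma/c_e$ for each $e\in p$.

**Figure 1: Booking request $i$ in step $\tau=b_i$.**

### 4.2 Backing the promises

A *piece* is an amount of one request's flow, together with a window in which it must be sent. The *shortfall* of request $i$ is $\alpha_iD_i$ minus the total amount of its uncancelled bookings and its pieces, whether already sent or not. A positive shortfall is turned into a piece as follows.

- When all booking in step $b_i$ has ended, the shortfall becomes an *early* piece with window $I_i$.
- Suppose that in a step $\tau>b_i$, cancelling a booking for step $t$ creates a shortfall. If $\tau-b_i<5(t-\tau+1)$, it becomes an *early* piece with window $[\tau,d_i]$. Otherwise it becomes a *late* piece with window $[\tau,t]$.

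In the second case, the amount of the piece is at most that of the cancelled booking.

### 4.3 Routing the pieces

A piece with window $W$ has *class* $\lceil\log_2|W|\rceil$. Its *rate* is its amount divided by $|W|$. Let $r_i(\tau,j)$ be the total rate of the pieces of request $i$ that have class at most $j$ and whose windows contain $\tau$.

Let $\lambda=O(\log(m/\varepsilon))$ be the number fixed in Lemma 4, and let $N=\lceil2\lambda\rceil$. In step $\tau$, start with weights $x_e=1$ and threshold $j=\lceil\log_2(T+1)\rceil$. Repeat the round of Figure 2 until $N$ rounds have succeeded or $j<0$.

> 1. Add $\|x\|_1/m$ to every weight. Call the result $x^0$.
> 2. For each request $i$, route $2r_i(\tau,j)/N$ units by repeating the following iteration. Find a shortest $p\in\mathcal P_i$ under the lengths $x_e/c_e$. Route $\gamma$ units on it, where $\gamma$ is the smaller of the remaining amount and $\min_{e\in p}c_e$. Multiply $x_e$ by $1+\gamma/(2c_e)$ for each $e\in p$.
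> 3. If $\|x\|_1>2\|x^0\|_1$ after any iteration, the round *fails* at once: undo all of it, including line 1, and decrease $j$ by one. Otherwise it *succeeds*.

**Figure 2: One routing round.**

A successful round allots $2/N$ times its rate to each piece that it includes. A piece uses its allotments until its amount has been sent. Further allotments are left unused.

### 4.4 Analysis

We now state the guarantees. The proofs are in §5.

**Theorem 1.** *Let $0<\varepsilon<1$. In the model of §2.1, suppose that $LP(\boldsymbol\alpha,0)$ and $LP(\mathbf 0,U)$ are both feasible. Then the output $\mathbf f$ of HORA satisfies*

$$
\begin{aligned}
h_{e,t}(\mathbf f)&\le O(\log(m/\varepsilon))\cdot c_e &&\forall e,t,\\
\alpha_iD_i\le\ell_i(\mathbf f)&\le D_i&&\forall i,\\
g(\mathbf f)&\ge(1-\varepsilon)U,
\end{aligned}
$$

*where the implied constant is absolute. The algorithm need not know $U$.*

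The hypothesis is weaker than feasibility of $LP(\boldsymbol\alpha,U)$, since $U$ may be the best utility of a calendar that ignores all promises. If no capacity may be exceeded, dividing the flow by the capacity factor gives an $\Omega(1/\log m)$ fraction of every promise and of $U$ simultaneously (take $\varepsilon=1/2$).

Like [13], we count *iterations*. Here an iteration is one search for a best path (and time) for a single request, followed by at most one augmentation. Maintaining levels and pieces takes polynomial extra bookkeeping, which the count does not include.

**Theorem 2.** *If $U>0$ is given, a variant of HORA has the guarantees of Theorem 1 and performs*

$$O\!\left((m+K)(T+1)\log\frac{m(T+1)}{\varepsilon}\right)$$

*iterations over the whole horizon.*

With one successful execution per step, the bound of [13, Theorem 3] sums to $O(\varepsilon^{-2}(m+K)T\log(mTK))$. The two accuracy parameters have different roles: theirs controls the packing violation, and ours the loss of utility.

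**Theorem 3.** *Fix $0<\beta<1$ and let $m$ be sufficiently large. Suppose that an online algorithm, given $U$, ensures $h_{e,t}\le\rho c_e$, $\ell_i\le D_i$ and $g\ge\beta U$ on every instance with at most $m$ edges for which $LP(\mathbf 1,U)$ is feasible. Then*

$$\rho\ge\frac{\beta^2}{50}\log_2m .$$

*This holds with one admissible path per request. It also holds for randomized algorithms that meet the inequalities only in expectation.*

Thus, for general utilities, the capacity factor of Theorem 1 is optimal up to a constant for every fixed $\varepsilon\in(0,1)$, and also throughout the range $m^{-O(1)}\le\varepsilon\le1/2$.

## 5. PROOFS

### 5.1 Load and utility of the bookings

Let $S_t$ be the sum of $\gamma\,\pi(p,t)$ over all bookings for step $t$, with each price evaluated in line 1 of Figure 1. That line ensures $S_t\le V_t$. After every iteration,

$$\sum_e y_{e,t}\le S_t+2\Lambda^{\operatorname{lev}(t)-1}. \tag{4}$$

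Indeed, the additions of line 3 telescope to a total of at most $\Lambda^{\operatorname{lev}(t)-1}$. Line 4 increases the sum by $\gamma$ times the price of $p$ after line 3. Since $\gamma\le c_e$ on $p$, this is at most the increase in $S_t$ plus the total that line 3 has just added to step $t$.

**Lemma 1.** *The bookings for one step that have the same label have congestion at most $\lambda_0=\log_2(2m\Lambda^2)$.*

*Proof.* Let the step be $t$ and the label $q$. Just before the first of these bookings multiplies the prices, every $y_{e,t}$ is at least $\Lambda^{q-1}/m$. Just after the last one, (3) and (4) give

$$y_{e,t}\le\Lambda^{q+1}+2\Lambda^{q-1}\le2\Lambda^{q+1}.$$

Prices never decrease, and a booking through $e$ multiplies $y_{e,t}$ by $1+\gamma/c_e\ge2^{\gamma/c_e}$. ∎

**Lemma 2.** *If $LP(\mathbf 0,U)$ is feasible, the uncancelled bookings have utility at least $(1-\varepsilon/2)U$.*

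*Proof.* Use final values throughout, and put $\bar V=\sum_tV_t$ and $\bar S=\sum_tS_t$. Define

$$z_i=\max\Big\{0,\ \max_{p,t}\big(u_{i,p,t}-\pi(p,t)\big)\Big\}.$$

If $z_i>0$, then, because prices only rise, request $i$ was booked in full and the maximum in line 1 was always at least $z_i$. Hence $\sum_iD_iz_i\le\bar V-\bar S$. For a solution $\mathbf f^*$ of $LP(\mathbf 0,U)$,

$$U\le\sum_{i,p,t}\big(z_i+\pi(p,t)\big)f^*_{i,p,t}\le\sum_iD_iz_i+\sum_{e,t}y_{e,t}\le\Big(1+\frac{2A}\Lambda\Big)\bar V, \tag{5}$$

where the last step uses (3) and (4).

Among the cancelled bookings for step $t$, consider the one made last. Its label satisfies $q\le\operatorname{lev}(t)-2$. When it was made, $V_t$ was below $\Lambda^{q+1}\le F(t)/\Lambda$. By (3), the total cancelled utility is therefore at most $A\bar V/\Lambda$. What remains is at least

$$\frac{1-A/\Lambda}{1+2A/\Lambda}\,U\ge\Big(1-\frac{3A}\Lambda\Big)U\ge\Big(1-\frac\varepsilon2\Big)U.\qquad∎$$

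### 5.2 Late cancellations are rare

If the bookings for step $t$ with label $q$ are cancelled, they are all cancelled together, in some step $\tau\le t$. Call $(t,q)$ a *late event* if this creates at least one late piece. Its *width* is $w=t-\tau+1$, and its *span* is the interval $[\tau-5w,t]$, of length $6w$.

**Lemma 3.** *Every interval $X$ contains the spans of at most $A'|X|$ late events, where $A'=34A(5+\log_2(8A))$.*

*Proof.* All spans lie in $[0,T]$, so assume $X\subseteq[0,T]$. Let $\mu=\Lambda^{1/4}\ge2$. Let $\varphi_s$ be the function $F^{1/4}$ at the end of the booking in step $s$. It is pointwise nondecreasing in $s$. By (2), its average over an interval is at most $A$ times its value at any point of that interval.

A late event involves a booking with label $q$ that was made no later than step $\tau-5w$ and survived step $\tau-1$. Therefore

$$\varphi_{\tau-5w}(t)\ge\mu^q,\qquad \varphi_{\tau-1}(t)<\mu^{q+2}. \tag{6}$$

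We charge the events with label $q$ to the quantities

$$\psi_q(s)=\begin{cases}\min\{1,\ \varphi_s(s)/\mu^q\}&\text{if }\varphi_s(s)\le8A\mu^{q+2},\\0&\text{otherwise.}\end{cases}$$

For fixed $s$, the terms with $\mu^q\ge\varphi_s(s)$ sum to at most $2$. At most $3+\log_2(8A)$ other terms are nonzero. Thus $\sum_q\psi_q(s)\le5+\log_2(8A)$, and it suffices to show that at most $34A\sum_{s\in X}\psi_q(s)$ of the events have label $q$.

**Choosing leaders.** Fix $q$. Give each event the two adjacent intervals

$$B=[\tau-5w,\ \tau-w-1],\qquad C=[\tau-w,\ \tau-1],$$

of lengths $4w$ and $w$. Scan the events in order of nonincreasing width. Attach the current event to a previously chosen leader $\nu$ if $B\cup C$ meets $B_\nu\cup C_\nu$ and $\min B\le\min C_\nu$. If no such leader exists, the event becomes a leader and is attached to itself.

Let $\nu'$ be a leader chosen after $\nu$. Either $B_{\nu'}\cup C_{\nu'}$ misses $B_\nu\cup C_\nu$, or $\min B_{\nu'}>\min C_\nu$. So the intervals $B$ of distinct leaders are disjoint. Moreover, if $C_{\nu'}$ meets $C_\nu$, then $B_{\nu'}\subseteq C_\nu$. Since $|C_{\nu'}|=|B_{\nu'}|/4$, the intervals $C$ of later leaders cover at most a quarter of $C_\nu$.

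**Choosing steps to charge.** Fix a leader, with parameters $t,\tau,w,B,C$. The interval $[\tau-w,t]$ has length $2w$. By (2) and (6),

$$\sum_{s\in C}\varphi_s(s)\le\sum_{s=\tau-w}^{t}\varphi_{\tau-1}(s)\le2wA\mu^{q+2}.$$

Hence at most a quarter of the steps $s\in C$ have $\varphi_s(s)>8A\mu^{q+2}$. Remove these steps, and also those in the intervals $C$ of later leaders. The remaining set $C^\circ$ has at least $w/2$ elements, and the sets $C^\circ$ of distinct leaders are disjoint.

**Charging.** Suppose that $n$ events are attached to this leader. They have distinct steps $t'$. Their spans have length at most $6w$ and meet $B\cup C$. So all these $t'$ lie in one interval $Y\supseteq C$ of length $17w$, and in particular $n\le17w$.

Each attached span begins no later than $\min C$. By (6) and monotonicity, $\varphi_s(t')\ge\mu^q$ for every $s\in C$. Applying (2) to $Y$ gives

$$\varphi_s(s)\ge\frac{n\mu^q}{17Aw}\qquad(s\in C).$$

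Thus $\psi_q(s)\ge n/(17Aw)$ on $C^\circ$, and $n\le34A\sum_{s\in C^\circ}\psi_q(s)$. Summing over the leaders finishes the proof. ∎

### 5.3 Every piece is delivered

Call step $s$ *$j$-good* if the amounts $r_i(s,j)$ can be routed together on admissible paths with congestion at most $\lambda$.

**Lemma 4.** *Let $\lambda=60\ln(8m)+100A'\lambda_0$, and suppose that $LP(\boldsymbol\alpha,0)$ is feasible. If a piece has window $I$ and class $j$, then at least half of the steps of $I$ are $j$-good.*

*Proof.* Only pieces of class at most $j$ whose windows meet $I$ matter. These windows have length at most $2|I|$. We route the late and the early pieces separately.

**Late pieces.** Route each one, at its rate, on the path of the booking that it replaces. By Lemma 1, the late pieces of an event of width $w$ cause congestion at most $\lambda_0/w$ in each of $w$ steps.

The relevant spans have length at most $12|I|$ and meet $I$, so they lie in an interval of length $25|I|$. By Lemma 3, the congestion summed over the steps of $I$ is at most $25A'\lambda_0|I|$. It therefore exceeds $100A'\lambda_0$ in at most a quarter of them.

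**Early pieces.** Take a solution $\mathbf f^*$ of $LP(\boldsymbol\alpha,0)$, and scale each request down so that $\ell_i(\mathbf f^*)=\alpha_iD_i$. Split every early piece of request $i$ over paths in proportion to $\sum_tf^*_{i,p,t}$. Fix an edge $e$. For a piece $\xi$ with window $W_\xi$, let $\theta_\xi$ be the total amount that it places on $e$, divided by $c_e$.

The pieces of request $i$ have total amount at most $\alpha_iD_i$. If an early piece of $i$ has its window inside an interval $X$, then $I_i$ lies in $X$ extended to the left by $5|X|$ steps. The capacity constraints of $\mathbf f^*$ give

$$\sum_{\xi:\,W_\xi\subseteq X}\theta_\xi\le6|X|. \tag{7}$$

The relative load on $e$ in step $s\in I$ is $H(s)=\sum_{\xi:\,s\in W_\xi}\theta_\xi/|W_\xi|$, where the sum is over the relevant early pieces. Order these pieces by window length, breaking ties in a fixed way. For $n\ge1$,

$$\sum_{s\in I}H(s)^n\le n!\sum_{\xi_1\succeq\dots\succeq\xi_n}|W_{\xi_n}|\prod_{a=1}^n\frac{\theta_{\xi_a}}{|W_{\xi_a}|},$$

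where the sum is restricted to sequences in which consecutive windows meet.

Given $\xi_{n-1}$, the window of $\xi_n$ lies in a fixed interval of length $3|W_{\xi_{n-1}}|$. By (7), the sum of $\theta_{\xi_n}$ is at most $18|W_{\xi_{n-1}}|$, which cancels the next denominator. Repeat this down to $\xi_1$. Its window lies in a fixed interval of length $5|I|$, so the last sum is at most $30|I|$. Hence

$$\sum_{s\in I}H(s)^n\le n!\,30^n|I|,\qquad\text{and so}\qquad\sum_{s\in I}\exp\big(H(s)/60\big)\le2|I|.$$

Thus $H(s)>60\ln(8m)$ in at most $|I|/(4m)$ steps. Taking the union over the edges excludes at most another quarter of $I$. All remaining steps are $j$-good. ∎

**Lemma 5.** *In each step, the procedure of §4.3 has congestion $O(N+\log m)$ and performs $O((m+K)(N+\log(T+1)))$ iterations. In a $j$-good step, it allots twice its rate to every piece of class at most $j$ whose window contains that step.*

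*Proof.* A successful round multiplies $\|x\|_1$ by at most $4$. Since $1+\gamma/(2c_e)\ge(3/2)^{\gamma/c_e}$, the congestion is at most $\log_{3/2}(m4^N)$.

In any round, at most $K$ iterations finish the amount of a request. Every other iteration multiplies some weight by $3/2$. Each weight starts at $x_e^0\ge\|x^0\|_1/(2m)$, and the sum of the weights stays at most $3\|x^0\|_1$, even in a failed round. By the AM–GM inequality, $\prod_e(x_e/x^0_e)\le6^m$. A round thus has at most $K+5m$ iterations. At most $\lceil\log_2(T+1)\rceil+1$ rounds fail.

Finally, consider a round with threshold $j$ in a $j$-good step. Its amounts have a reference routing of congestion at most $2\lambda/N\le1$. An iteration raises $\|x\|_1$ by $\gamma/2$ times the length of a shortest path. Weights only grow during the round, so this length is at most the average length of that request's reference paths under any later weights. After every iteration, therefore,

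$$\|x\|_1-\|x^0\|_1\le\tfrac12\|x\|_1,$$

and the round succeeds. So the threshold never falls below $j$, and $N$ successful rounds include all pieces of class at most $j$. ∎

### 5.4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By Lemmas 4 and 5, each piece is allotted twice its rate in at least half of its window, so it is sent in full. A request that ever receives a piece has shortfall zero from then on, and ends with $\ell_i=\alpha_iD_i$. Any other request keeps bookings whose total lies between $\alpha_iD_i$ and $D_i$.

Utilities are nonnegative, so Lemma 2 gives the utility bound.

The uncancelled bookings for a step have at most two labels. By Lemmas 1 and 5, the total congestion is at most $2\lambda_0+O(N+\log m)=O(\log(m/\varepsilon))$. ∎

*Proof of Theorem 2.* Make two changes. Start every price at $y_0=\varepsilon U/(2m(T+1))$, and start no further booking iteration once $\bar V\ge U$. Pieces are created and routed as before.

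The right side of (4) gains the term $my_0$. The ratio of prices in Lemma 1 becomes

$$\frac{my_0+2\Lambda^{q+1}}{y_0+\Lambda^{q-1}/m}\le2m\Lambda^2,$$

so that lemma still holds. Lemmas 3–5 are unaffected.

If $\bar V$ reaches $U$, the uncancelled utility is at least $(1-A/\Lambda)U$. Otherwise (5) holds with an extra $\varepsilon U/2$ on the right, and the uncancelled utility is at least $(1-\varepsilon/2)^2U$. Both values are at least $(1-\varepsilon)U$.

Before any booking iteration $\bar V<U$, so by (3) and the modified (4), every price is at most $2U$. Each booking iteration either ends the loop of its request or doubles a price. There are thus at most

$$k+m(T+1)\big(1+\log_2(2U/y_0)\big)$$

such iterations. Adding the routing iterations of Lemma 5 and using $k\le K(T+1)$ gives the bound. ∎

### 5.5 Proof of Theorem 3

Replacing the flows of a randomized algorithm by their expectations gives a deterministic online algorithm with the same guarantees. So we may assume that the algorithm is deterministic, and we run it on a random instance. Put $L=\lceil4/\beta\rceil\le5/\beta$ and $n=\lceil\frac12\log_2m\rceil$.

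**Instance.** Take a complete tree of height $L$ in which each internal node has $2n$ children. The children are indexed by $(r,c)\in\{1,\dots,n\}\times\{0,1\}$, in lexicographic order. Give each node its own time step, in post-order.

Each internal node $v$ draws an independent uniform word $\sigma^v\in\{0,1\}^n$. Its child $(r,c)$ has the *code* $\sigma^v_1\cdots\sigma^v_{r-1}c$. This child is *bad* if $c=\sigma_r^v$, and *good* otherwise. The codes of the bad children are prefixes of $\sigma^v$. The codes of the good children form a prefix-free set.

For each internal node $v$ of height $j$ and each $\omega\in\{0,1\}^n$, create an edge $(v,\omega)$ of capacity $n^{j-1}$. Put these edges in series and give each a two-edge bypass of large capacity, so that a path can use any chosen subset of them. The network has at most $3(2n)^L2^n\le m$ edges when $m$ is large.

Each of the $Z=(2n)^L$ leaves is a request of demand $1$. It is revealed and begins at its own step, and its deadline is the step of the root. For each proper ancestor $v$, its path uses the edges $(v,\omega)$ for which $\omega$ extends the code of the child of $v$ that leads to the leaf. Its utility is $2^j$ in the step of its ancestor of height $j$, for $0\le j\le L$, and zero in all other steps.

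**Offline solution.** Call a leaf a *champion* of an ancestor $v$ if the descent from $v$ to the leaf uses only good children. A node of height $j$ has $n^j$ champions. Send each leaf in full in the step of the highest node of which it is a champion.

In the step of a node $v$, only champions of $v$ are sent. An edge belonging to $v$ or to a descendant of $v$ is used by at most one good child of its owner, and the champions of that child fit on it. An edge of a proper ancestor of $v$ has room for all champions of $v$. So the solution is feasible.

Exactly $Z2^{-j}$ leaves are champions at height $j$. The utility is therefore

$$U=Z+\sum_{j=1}^LZ2^{-j}(2^j-2^{j-1})=Z(1+L/2),$$

whatever the words are.

**Online utility from champions.** Fix a leaf. Let $f_j$ be the amount sent for it in the step of its ancestor of height $j$. Let $E_j$ be the event that it is a champion of that ancestor, so that $\Pr[E_j]=2^{-j}$.

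The bit $\sigma_r^v$ affects only requests that are revealed after the steps of both children $(r,0)$ and $(r,1)$ of $v$. Hence the bits that decide goodness above height $j$ are independent of the pair $(f_j,E_j)$. It follows that

$$\sum_{j=0}^L2^j\,\mathbb E[f_j\mathbf 1_{E_j}]=\sum_{j=0}^L\mathbb E[f_j\mid E_j]=\mathbb E\Big[\sum_{j=0}^Lf_j\Bigm|E_L\Big]\le1 .$$

So flow sent for champions earns at most $Z$ in expectation.

**Online utility from other leaves.** Consider the step of a node of height $j$. Group its non-champion leaves by the first node $v$ at which their descent takes a bad child. There are $n^{j-j'}$ possible nodes $v$ of height $j'$, for $1\le j'\le j$. All flow in the group of such a node crosses the edge $(v,\sigma^v)$, so it is at most $\rho n^{j'-1}$.

The flow of these leaves in this step is thus at most $j\rho n^{j-1}$. Over all nodes, such flow earns at most

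$$\sum_{j=1}^L(2n)^{L-j}\,2^j\,j\rho n^{j-1}\le Z\rho L^2/n .$$

Combining the bounds gives $2\le\beta(1+L/2)\le1+\rho L^2/n$. Hence $\rho\ge n/L^2\ge\beta^2\log_2m/50$. ∎

## 6. RELATED WORK

**Calendaring.** The model and the goal of matching an offline calendar are due to Kandula et al. [13]. Amoeba [18] is a later system that guarantees deadlines for inter-datacenter transfers.

**Packing and covering solvers.** TEMPUS builds on Young's algorithm [17]. Recent work improves the accuracy dependence for packing and covering programs [7] and handles mixed block constraints [14]. Bhattacharya, Kiss and Saranurak [5] maintain approximate solutions under monotone updates. These algorithms solve or maintain a given program. They do not bound the cost of flow that was sent before later requests became known.

**Online routing.** This is the closest line of work. On the time-expanded network, the algorithm of Aspnes et al. [1] keeps the promises with capacity factor $O(\log(mT))$. Awerbuch, Azar and Plotkin [2] maximize profit with a ratio logarithmic in the network size, the durations and the range of profits. Online mixed packing and covering [3] also has a ratio that grows with the number of constraints. The bound in Theorem 1 treats promises and utility together and depends only on $m$ and $\varepsilon$.

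**Borrowed techniques.** Booking against exponential prices comes from [1, 2]. Discarding low-value bookings is in the spirit of free disposal [9]. The rates in §4.3 are the average rates of Yao, Demers and Shenker [16]. The rounds follow Garg and Könemann [15], with a uniform share of weight as in [11]. The moment estimate in Lemma 4 is a John–Nirenberg argument [12], and the choice of leaders in Lemma 3 adapts the Vitali covering argument. Theorem 3 combines a nested-halving adversary [2, 4] with the stopping dilemma of one-way trading [8]. What we believe to be new is the use of a maximal function to time the cancellations, and the bound on late events that results.

## 7. CONCLUDING REMARKS

For fixed $\varepsilon$ and general utilities, keeping all promises online while collecting a $1-\varepsilon$ fraction of the utility requires a capacity factor of $\Theta(\log m)$, however long the calendar is.

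The result has limits. The upper bound uses splittable flows and time-invariant capacities. Its constants are large, and we have not evaluated HORA experimentally. The lower bound uses utilities that can rise over time, so it does not apply to utilities that only decay. We also have not shown that the term $\log(1/\varepsilon)$ is necessary when $\varepsilon$ is smaller than every inverse polynomial in $m$.

## References

[1] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*, 1997.

[2] B. Awerbuch, Y. Azar, and S. Plotkin. Throughput-competitive on-line routing. In *FOCS*, 1993.

[3] Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. Online mixed packing and covering. In *SODA*, 2013.

[4] Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *J. Algorithms*, 1995.

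[5] S. Bhattacharya, P. Kiss, and T. Saranurak. Dynamic algorithms for packing-covering LPs via multiplicative weight updates. In *SODA*, 2023.

[6] R. R. Coifman and R. Rochberg. Another characterization of BMO. *Proc. AMS*, 1980.

[7] J. Diakonikolas and G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.

[8] R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica*, 2001.

[9] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál. Online ad assignment with free disposal. In *WINE*, 2009.

[10] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Math.*, 1930.

[11] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

[12] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Comm. Pure Appl. Math.*, 1961.

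[13] S. Kandula, I. Menache, R. Schwartz, and S. R. Babbula. Calendaring for wide area networks. In *SIGCOMM*, 2014.

[14] V. Kolmogorov. Multiplicative weights for mixed block constraints and maximum multicommodity flow. arXiv:2611.01920, 2026.

[15] N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.

[16] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, 1995.

[17] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

[18] H. Zhang, K. Chen, W. Bai, D. Han, C. Tian, H. Wang, H. Guan, and M. Zhang. Guaranteeing deadlines for inter-datacenter transfers. In *EuroSys*, 2015.
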